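# Solving the Adversarial Examples Game Without Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to compute optimal strategies in the game between a randomized classifier and an $\ell_2$ attacker. Existing algorithms for general mixtures need either an optimal attack, which is NP-hard to find, or a number of samples exponential in the dimension. We show that neither is needed when Gaussian noise is added to the input of the classifiers, which may otherwise be arbitrary. The worst-case loss is then approximately preserved by a random restriction to a space whose dimension depends only on the accuracy and on the ratio of the budget to the noise level. This gives an estimator of the true worst-case loss from non-adaptive queries. Their number is independent of the dimension, polynomial in the inverse accuracy, and has the optimal exponent in the budget. It also gives an algorithm that learns a near-optimal mixture over any VC class by reweighting noisy data and calling standard training. Neither procedure ever finds an adversarial example, a task that provably needs a number of queries linear in the dimension.

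## 1 Introduction

Small perturbations of the input can make accurate classifiers fail [23]. Meunier, Scetbon, Pinot, Atif and Chevaleyre [14] proved that the resulting zero-sum game has no duality gap when both players randomize, and asked whether an optimal randomized classifier can be learned efficiently. They proposed two algorithms for finite mixtures. The first calls an oracle for the optimal attack, a problem that they note is NP-hard. The second replaces the attack by a soft maximum over random points of the perturbation ball. It needs exponentially many points in the dimension, even for a linear classifier.

We consider this game for classifiers that receive their input with added Gaussian noise [6, 20, 22]. We assume nothing about their architecture or regularity, and the attacker has unlimited computing power. The relevant parameter is the ratio $r=\varepsilon/\sigma$ of the budget to the noise level, which is a small constant in applications. The usual tools bound the adversarial risk from one side only. Gradient attacks give a lower bound, the certificate of Cohen et al. [6] gives an upper bound, and either may be far from the truth. We address two questions.

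**Q1:** Can the true worst-case loss be estimated with a number of queries that does not grow with the dimension?

**A1:** Yes, at nearly the cost of the usual certificate. In Section 3 we prove that the best of a dimension-free number of random perturbations has nearly the same value as the optimal attack, provided that these perturbations are taken out of the classifier's own noise. We deduce that the attacker's problem can be restricted to a random space of dimension $\mathrm{poly}((1+r)/\delta)$, with error $\delta$. Section 4.1 turns this into an estimator. It makes $\mathrm{poly}(1/\delta)$ queries for fixed $r$, and $e^{r^2/2+O(1+r)}$ queries for fixed $\delta$. The exponent $r^2/2$ is optimal.

**Q2:** Can an optimal mixture be learned with standard training alone?

**A2:** Yes. In Section 4.2 we learn a mixture whose adversarial risk is within $\delta$ of the value of the game, over any class of finite VC dimension. The algorithm makes $\mathrm{poly}((1+r)/\delta)$ calls to non-robust empirical risk minimization, on reweightings of one fixed noisy data set.

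The remaining computation is linear in the dimension and exponential in $\mathrm{poly}((1+r)/\delta)$. Section 4.3 shows that, for estimation, a fully polynomial running time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 The Game with Noise Injection

### 2.1 A Motivating Example

Take a data point at the origin of $\mathbb R^d$, noise $\mathcal N(0,I_d)$ and budget $r$. Let $\Phi$ be the standard normal distribution function. A first classifier errs on the halfspace $\{\langle e,z\rangle\ge0\}$, where $e$ is an unknown unit vector. A second errs on $\{|z|^2\ge d\}$. For large $d$, both have loss about $1/2$ without attack, so the certificate of [6] treats them alike. Their worst-case losses differ: they are $\Phi(r)$ and about $1/2$.

Sampling $M$ points $u_j$ in the ball of radius $r$ does not reveal this difference. The largest $\langle e,u_j\rangle$ is at most about $r\sqrt{2\ln M/d}$, so $M$ would have to be exponential in $d$.

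Instead, split the noise as $\rho Z+\sqrt{1-\rho^2}\,g$, with $Z,g$ independent standard Gaussian vectors and $\rho$ small. Let the attacker choose $Z$ among $M=e^{r^2/(2\rho^2)}$ independent draws, while $g$ stays random. Against the first classifier, the best draw has $\langle e,\rho Z\rangle\approx r$ and gives a loss of about $\Phi(r)$. Against the second, it gives about $\Phi(\rho r)\approx1/2$. Both values are nearly correct, and $M$ does not depend on $d$.

The vectors $\rho Z$ have norm about $\rho\sqrt d$ and are almost orthogonal to $e$. They are neither admissible attacks nor approximations of one. We will show that this procedure nevertheless gives the correct value for every classifier.

### 2.2 General Setting

Let $\mathcal Y$ be a finite label set, $\mathbb P$ a distribution on $\mathbb R^d\times\mathcal Y$, and $\Theta$ a Polish space of classifiers. Let $l:\Theta\times(\mathbb R^d\times\mathcal Y)\to[0,1]$ be a Borel loss, such as the $0/1$ loss. We write $|\cdot|$ for the Euclidean norm.

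Fix a noise level $\sigma>0$ and a budget $\varepsilon>0$. A randomized classifier is a distribution $\mu$ on $\Theta$. On input $x'$, it draws $\theta\sim\mu$ and $g\sim\mathcal N(0,I_d)$, and applies $\theta$ to $x'+\sigma g$. Its adversarial risk and the value of the game are

$$
\mathcal R_{adv}(\mu)=\mathbb E_{(x,y)\sim\mathbb P}\Big[\sup_{|x'-x|\le\varepsilon}\mathbb E_{\theta\sim\mu,\,g}\,l(\theta,(x'+\sigma g,y))\Big],
\qquad
\mathcal V_{rand}=\inf_\mu\mathcal R_{adv}(\mu).
$$

This is the game of [14] for the noise-averaged loss, which is bounded and continuous in the input. By [14, Theorem 1], it has no duality gap and the attacker has an optimal mixed strategy. Together with that strategy, any $\mu$ with $\mathcal R_{adv}(\mu)\le\mathcal V_{rand}+\delta$ forms a $\delta$-approximate Nash equilibrium.

### 2.3 The Worst-Case Loss at a Point

Fix $\mu$ and $(x,y)$, and put $\ell(z)=\mathbb E_{\theta\sim\mu}\,l(\theta,(x+\sigma z,y))$. The inner supremum equals $V_\ell(r)$, where $r=\varepsilon/\sigma$ and

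$$
p_\ell(u)=\mathbb E_g\,\ell(u+g),\qquad V_\ell(r)=\max_{|u|\le r}p_\ell(u).
$$

From now on, $\ell:\mathbb R^d\to[0,1]$ is an arbitrary Borel function, and a *query* is an evaluation of $\ell$. We write $\bar r=1+r$. The letter $C$ denotes universal constants.

## 3 Removing the Dimension from the Game

### 3.1 Random Perturbations as Optimal Attacks

For $\rho\in(0,1)$, the loss conditional on the first part of the noise is

$$
q_\rho(z)=\mathbb E_g\,\ell\big(\rho z+\sqrt{1-\rho^2}\,g\big).
$$

Our first result identifies the worst-case loss with an upper quantile of $q_\rho$.

**Theorem 1.** *Let $Z\sim\mathcal N(0,I_d)$. For every $d$, every $\ell$, every $\rho\in(0,1)$ and every $r\ge0$,*

$$
\Pr\big[q_\rho(Z)\ge V_\ell(r)-\rho/2\big]\ \ge\ \Phi(-r/\rho),\tag{1}
$$

$$
\Pr\big[q_\rho(Z)\ge V_\ell(r)+4\bar r\rho^{2/3}\big]\ \le\ e^{-r^2/(2\rho^2)}.\tag{2}
$$

Inequality (1) follows from a change of measure. The substance is in (2). A rare event can distort a Gaussian vector in many ways besides shifting it, for instance by changing its norm or its covariance. Inequality (2) says that no such distortion raises $q_\rho$ much more than a shift of the same probability does.

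To prove it, we condition a Brownian motion on the rare event. Its drift is a martingale of bounded energy, so it is almost constant on most unit time intervals. On these intervals, the drift is an actual attack that realizes the large loss.

**Corollary 1.** *Let $Z_1,\dots,Z_M$ be independent standard Gaussian vectors, and let $r=\rho\sqrt{2\ln M}$. Then*

$$
\mathbb E\,\Big|\max_{j\le M}q_\rho(Z_j)-V_\ell(r)\Big|\le C\bar r\rho^{2/3}.
$$

**Remark 1.** The soft maximum $\alpha\ln\big(\frac1M\sum_je^{q_\rho(Z_j)/\alpha}\big)$ is within $\alpha\ln M$ of the maximum. With this way of sampling, the entropic objective of [14] is therefore accurate for values of $M$ and $\alpha$ that do not depend on $d$.

### 3.2 Restriction to a Random Subspace

Corollary 1 needs a number of samples exponential in a power of the inverse accuracy. The next result lets us avoid that cost. Let $G$ be a $d\times k$ matrix with independent $\mathcal N(0,1)$ entries, and define a loss on $\mathbb R^k$ by

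$$
\ell_G(h)=\ell\big(Gh/|h|\big),\qquad \ell_G(0)=0.
$$

For each $h\ne0$, the point $Gh/|h|$ is exactly a standard Gaussian vector in $\mathbb R^d$. The quantity $V_{\ell_G}(r)$ is defined as before, with both the noise and the attack in $\mathbb R^k$.

**Theorem 2.** *For all $d,k\ge1$, every $\ell$ and every $r\ge0$,*

$$
\mathbb E_G\,\big|V_{\ell_G}(r)-V_\ell(r)\big|\le C\bar r\,k^{-1/8}.
$$

The matrix $G$ is drawn without looking at the classifier or the data. The attacker in $\mathbb R^k$ chooses its perturbation after seeing $G$.

## 4 Finding the Optimal Strategies

### 4.1 A Complete Certificate

By Theorem 2, it suffices to solve the attacker's problem in $\mathbb R^k$. There, every attack can be simulated by reweighting a single sample. Given $\delta\in(0,1/2]$, put $\beta=\delta/8$ and

$$
k=\big\lceil(C\bar r/\beta)^8\big\rceil,\qquad
\mathcal A=\big\{a\in\tfrac{\beta}{\sqrt k}\mathbb Z^k:\ |a|\le r\big\},
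$$

$$
\Lambda=e^{r^2/2-r\Phi^{-1}(\beta)},\qquad
n=\big\lceil3\Lambda\beta^{-2}\ln(4|\mathcal A|/\beta)\big\rceil,\tag{3}
$$

where $C$ is the constant of Theorem 2. For points $h_1,\dots,h_n$, define the weights

$$
w_a(h)=\min\big\{\Lambda,\ e^{\langle a,h\rangle-|a|^2/2}\big\},\qquad
\pi_j(a)=\frac{w_a(h_j)}{\sum_{j'}w_a(h_{j'})}.\tag{4}
$$

> **Algorithm 1: Worst-Case Loss by Reweighting**
>
> 1. Draw $G$, and independently draw $h_1,\dots,h_n\sim\mathcal N(0,I_k)$.
> 2. Query $\ell$ at the points $z_j=Gh_j/|h_j|$.
> 3. Return $\widehat V=\max_{a\in\mathcal A}\sum_j\pi_j(a)\,\ell(z_j)$.

We compare its cost with

$$
n_0(r,\delta)=\frac1{\Phi(\Phi^{-1}(\delta)-r)}.
$$

The certificate of [6] is the inequality $V_\ell(r)\le\Phi(\Phi^{-1}(p_\ell(0))+r)$. To prove $V_\ell(r)\le\delta$ with it, one must establish $p_\ell(0)\le1/n_0(r,\delta)$. This takes on the order of $n_0(r,\delta)$ samples, even for a classifier that never errs.

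**Theorem 3.** *For every $d$ and every $\ell$, Algorithm 1 satisfies $\mathbb E|\widehat V-V_\ell(r)|\le\delta$. Its queries are non-adaptive, and their number satisfies*

$$
n\le C(\bar r/\delta)^{10}\,n_0(r,\delta/8)
\qquad\text{and}\qquad
n\le e^{r^2}\mathrm{poly}(\bar r/\delta).
$$

*It uses $O(dkn)+\exp(\mathrm{poly}(\bar r/\delta))$ further arithmetic operations.*

The first bound is optimal up to its polynomial factor and the constant multiplying $\delta$.

**Proposition 1.** *Fix $r>0$ and $\delta\le1/16$, and let $d$ be large enough. Any adaptive randomized algorithm that estimates $V_\ell(r)$ with expected error at most $\delta$, for all $\{0,1\}$-valued $\ell$, makes more than $n_0(r,8\delta)/4$ queries in the worst case.*

**Remark 2.** The median of $O(\ln(1/\xi))$ independent runs is within $4\delta$ of $V_\ell(r)$ with probability at least $1-\xi$. The result also applies to the plurality vote of a base classifier $f$ under noise. For each label $c\ne y$, take

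$$
\ell(z)=\tfrac12\big(1+\mathbf 1_{f(x+\sigma z)=c}-\mathbf 1_{f(x+\sigma z)=y}\big).
$$

Label $y$ strictly beats $c$ throughout the ball exactly when $V_\ell(r)<1/2$. Robustness can thus be certified or refuted, unless the worst-case margin is within $O(\delta)$ of zero.

### 4.2 Learning the Optimal Mixture

The points queried by Algorithm 1 do not depend on the classifier, so they can serve as a training set. We use two assumptions from non-robust learning.

**Assumption 1 (Standard learning).** *1) There is $D\ge1$ such that the functions $l(\theta,\cdot)$ have at most $(eM)^D$ distinct restrictions to any $M$ examples. 2) A training oracle takes a finitely supported distribution on examples, and returns a $\theta$ whose average loss is within $\delta$ of the infimum.*

By Sauer's lemma, the first condition holds for a $0/1$ loss class of VC dimension $D$. It also holds for every loss when $\Theta$ is finite, with $D=\max(1,\ln|\Theta|)$. We adopt the usual measurability conventions for the oracle and for suprema over $\Theta$.

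> **Algorithm 2: Adversarial Training Without Attacks**
>
> The input is an i.i.d. sample $(x_i,y_i)_{i\le N}$ from $\mathbb P$. Set $T=\lceil2\delta^{-2}\ln(2|\mathcal A|)\rceil$.
>
> 1. Independently for each $i$, draw points $z_{ij}$ and weights $\pi_{ij}(a)$ as in Algorithm 1. Write
> $$L_i(\theta,a)=\sum_j\pi_{ij}(a)\,l(\theta,(x_i+\sigma z_{ij},y_i)).$$
> 2. For $t=1,\dots,T$:
>    - let $\lambda_i^t$ be the distribution on $\mathcal A$ proportional to $\exp\big(\delta\sum_{s<t}L_i(\theta_s,a)\big)$;
>    - give the example $(x_i+\sigma z_{ij},y_i)$ the weight $\frac1N\sum_a\lambda_i^t(a)\pi_{ij}(a)$;
>    - let $\theta_t$ be the answer of the training oracle.
> 3. Return $\widehat\mu$, the uniform mixture of $\theta_1,\dots,\theta_T$.

**Theorem 4.** *Under Assumption 1, if $N\ge8DT\delta^{-2}\ln(eNn)$, then for every $\mathbb P$,*

$$
\mathbb E\,\mathcal R_{adv}(\widehat\mu)\le\mathcal V_{rand}+6\delta.
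$$

*In particular, $N=D\ln(2D)\,\mathrm{poly}(\bar r/\delta)$ examples and $T\le C(\bar r/\delta)^{11}$ oracle calls suffice. The algorithm also uses $TNn$ loss evaluations and $Nd\exp(\mathrm{poly}(\bar r/\delta))$ arithmetic operations.*

The guarantee holds on the population distribution, against the optimal white-box attacker, and in comparison with all distributions on $\Theta$. For fixed $r$ and $\delta$, finding an approximate equilibrium classifier thus reduces in polynomial time to standard training.

### 4.3 The Cost of Finding an Attack

A near-optimal attack can also be computed, but its cost must depend on the dimension.

**Proposition 2.** *There is an algorithm that makes $d\,e^{2r^2}\mathrm{poly}(\bar r/\delta)$ queries and $d\exp(\mathrm{poly}(\bar r/\delta))$ arithmetic operations, and that with probability at least $2/3$ returns $u$ with $|u|\le r$ and $p_\ell(u)\ge V_\ell(r)-\delta$. For $r=1$ and $\delta=1/10$, every algorithm with this guarantee makes $\Omega(d)$ queries.*

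Finally, although the number of queries in Theorem 3 is polynomial in $1/\delta$, the running time cannot be.

**Proposition 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm estimates $V_\ell(1)$ with expected error $\delta$ in time $\mathrm{poly}(d,1/\delta)$, even when $\ell$ is an explicit cubic polynomial clipped to $[0,1]$.*

## 5 Related Work and Discussions

**Randomized smoothing.** Noise injection is studied as a defense in [6, 20, 22], and as a mixed strategy in [11]. The certificate of [6] is the best possible given only $p_\ell(0)$. Mohapatra et al. [15] tighten it using derivatives of $p_\ell$. Ettedgui et al. [9] show that probing with many noise distributions can approach the exact certificate, without a polynomial bound on the cost for general classifiers. Theorem 3 and Proposition 1 essentially determine the query cost of this task.

**Property testing.** The closest technical work is that of De, Mossel and Neeman [7]. They estimate the best correlation of a function with a class of smooth functions of few directions. Their number of queries is independent of $d$, and exponential in a polynomial of the smoothness and the inverse accuracy. Since $p_\ell(u)$ is the correlation of $\ell$ with $e^{\langle u,z\rangle-|u|^2/2}$, their work anticipates that dimension-free estimation is possible. Truncating this exponential and inserting it into a bound of that form gives a cost doubly exponential in $r^2$ and exponential in a power of $1/\delta$. Theorem 2 is also analogous to the subsampling theorems for dense constraint satisfaction [1].

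**Gaussian analysis.** For fixed $\ell$ and $d$, the limit $\rho\to0$ in Theorem 1 is a classical large deviation statement. What we need is its uniformity in $\ell$ and $d$. The proof uses Föllmer's drift, as presented by Lehec [13]. The idea of using this drift to approximate a measure by Gaussian shifts is due to Eldan [8], who works under a low-complexity assumption on gradients. The sample size in our reweighting step follows the principle of Chatterjee and Diaconis [5].

**Random perturbations.** MaxUp [12] trains on the worst of several random augmentations, and is justified by a Taylor expansion. Probabilistic robustness [21] uses a quantile of the loss as a relaxation of the worst case. Entropic regularization [3, 14] has an approximation error that grows with the dimension. Theorem 1 shows that, once the noise is split, objectives of these kinds approximate the worst case uniformly over classifiers and dimensions.

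**Reductions to standard learning.** The multiplicative weights step of Algorithm 2 is the method of Feige, Mansour and Schapire [10] for finite perturbation sets; see also [2]. The reduction of [17] has a cost that depends on the size of the perturbation set, and a net of the Euclidean ball has size exponential in $d$. Recent work [16] obtains sample complexity linear in the VC dimension, using an oracle for *robust* empirical risk minimization. Theorem 2 provides a finite set of attacker strategies whose size is independent of $d$, and this is what removes the need for such an oracle.

**Limitations.** Our benchmark is the best mixture at the given noise level, which may be worse than the best mixture without noise. The results are for $\ell_2$ attacks, and a moderate value of $r$ is necessary by Proposition 1. We have not optimized the polynomial exponents, and the stated parameters are too large for practical use. Whether a small $k$ and a local search over $a$ suffice for trained networks is an empirical question that we have not tested.

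# Supplementary Material

## A Notations and Standard Facts

We write $\gamma$ for the standard Gaussian measure, and $p,V$ for $p_\ell,V_\ell$. The following facts hold in every dimension.

**(G1)** The total variation distance between $\mathcal N(u,I)$ and $\mathcal N(u',I)$ is at most $|u-u'|/2$. Hence $p$ is $\frac12$-Lipschitz, and $V$ is nondecreasing and $\frac12$-Lipschitz.

**(G2)** We have $\mathbb E\,q_\rho(Z)=p(0)$ and $\operatorname{Var}q_\rho(Z)\le\rho^2\operatorname{Var}\ell(Z)\le\rho^2/4$. Indeed, passing from $\ell$ to $q_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$.

**(G3)** By the Neyman–Pearson lemma, a set of $\mathcal N(u,I)$-measure at least $1/2$ has $\gamma$-measure at least $\Phi(-|u|)$.

**(G4)** For $x,y\ge0$,

$$
\tfrac13e^{-(x+1)^2/2}\le\Phi(-x)\le e^{-x^2/2},\qquad
\Phi(-x-y)\le e^{-x^2/2-xy}\,\Phi(-y).
$$

## B Useful Lemmas

**Lemma 1 (Large deviations are explained by shifts).** *Let $\rho^2\le1/2$ and $s,\Delta>0$. Then*

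$$
\gamma\{q_\rho\ge V(s)+\Delta\}\le\exp\Big(-\frac{s^2}{2\rho^2}+\frac{2s^2(1+s^2)}{\Delta^2}\Big).
$$

*Proof.* Put $m=\rho^{-2}\ge2$, $c=V(s)+\Delta$ and $A=\{q_\rho\ge c\}$. Write $\gamma(A)=e^{-K}$. We may assume $K\le ms^2/2$, since otherwise the bound holds.

*Step 1: the conditioned process.* Let $(W_t)_{t\le m}$ be a Brownian motion in $\mathbb R^d$ under a measure $P$, with natural filtration $(\mathcal F_t)$. Put $Z=W_m/\sqrt m$, and let $Q=P(\,\cdot\mid Z\in A)$. Expectations in this proof are taken under $Q$. Conditionally on $W_m$, the process is the same Brownian bridge under $P$ and under $Q$.

For $t<m$, the function $H_t(w)=P(Z\in A\mid W_t=w)$ is smooth and positive. The density of $Q$ on $\mathcal F_t$ is $\Xi_t=e^KH_t(W_t)\le e^K$. Differentiating the Gaussian kernel gives

$$
v_t:=\nabla\ln H_t(W_t)=\mathbb E\Big[\frac{W_m-W_t}{m-t}\,\Big|\,\mathcal F_t\Big].
$$

Given $W_m$, the process $(W_m-W_t)/(m-t)$ is a martingale. Hence $(v_t)_{t<m}$ is a $Q$-martingale. It is square integrable because $Q\le e^KP$. In particular, $b_t=\mathbb E|v_t|^2$ is nondecreasing.

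By Itô's formula and Girsanov's theorem, $B_t=W_t-\int_0^tv_\tau\,d\tau$ is a $Q$-Brownian motion on $[0,m)$, and

$$
\ln\Xi_t=\int_0^t\langle v_\tau,dB_\tau\rangle+\frac12\int_0^t|v_\tau|^2\,d\tau.\tag{5}
$$

Taking expectations and letting $t\to m$ gives

$$
\int_0^mb_\tau\,d\tau\le2K.\tag{6}
$$

Let $J=\lfloor m/2\rfloor$. By monotonicity, $b_J\le2K/(m-J)\le2s^2$. For integers $0\le t<J$, set

$$
X_t=W_{t+1}-W_t,\qquad y_t=\mathbb E[\ell(X_t)\mid\mathcal F_t].
$$

*Step 2: $y_t$ is rarely much smaller than $c$.* Given $W_m$, decompose

$$
X_t=\rho Z+\xi+\xi',\qquad \xi=\frac{W_m-W_t}{m-t}-\frac{W_m}m.
$$

The vector $\xi$ is centered Gaussian with covariance $\frac{t}{m(m-t)}I$. The vector $\xi'$ is centered Gaussian with covariance $(1-\frac1{m-t})I$, and is independent of $(\mathcal F_t,W_m)$. The two variances sum to $1-\rho^2$, and the share of $\xi$ in this sum is

$$
\frac{t}{(m-t)(m-1)}\le\frac1{m-1}.
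$$

Let $Y_t=\mathbb E[\ell(X_t)\mid\mathcal F_t,W_m]$, and apply (G2) to $z\mapsto\ell(\rho Z+\sqrt{1-\rho^2}\,z)$. Given $W_m$, the variable $Y_t$ has mean $q_\rho(Z)\ge c$ and variance at most $1/(4(m-1))$. Since $y_t=\mathbb E[Y_t\mid\mathcal F_t]$, Jensen's inequality gives

$$
\sum_{t<J}\mathbb E(c-y_t)_+^2\le\frac{J}{4(m-1)}\le\frac14.\tag{7}
$$

*Step 3: $y_t$ is close to the loss of the attack $v_t$.* Condition on $\mathcal F_t$. Compare the $Q$-law of the increments on $[t,t+1]$ with the law of a Brownian motion with constant drift $v_t$. The log-likelihood ratio is

$$
\ln(\Xi_{t+1}/\Xi_t)-\langle v_t,X_t\rangle+|v_t|^2/2.
$$

The martingale property gives $\mathbb E[X_t\mid\mathcal F_t]=v_t$. By (5), the relative entropy between the two laws is therefore

$$
\frac12\int_t^{t+1}\Big(\mathbb E\big[|v_\tau|^2\mid\mathcal F_t\big]-|v_t|^2\Big)\,d\tau.
$$

The means of $\ell(X_t)$ under these laws are $y_t$ and $p(v_t)$. Pinsker's inequality gives $\mathbb E(y_t-p(v_t))^2\le(b_{t+1}-b_t)/4$. Summing over $t$,

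$$
\sum_{t<J}\mathbb E(y_t-p(v_t))^2\le\frac{b_J}4\le\frac{s^2}2.\tag{8}
$$

*Step 4: the drift is usually longer than $s$.* If $|v_t|\le s$, then $p(v_t)\le c-\Delta$, and so

$$
\Delta^2\le2(c-y_t)_+^2+2(y_t-p(v_t))^2.
$$

By (7) and (8), $\sum_{t<J}Q(|v_t|\le s)\le(1+s^2)/\Delta^2$. Consequently,

$$
\sum_{t<J}b_t\ge s^2\Big(J-\frac{1+s^2}{\Delta^2}\Big).
$$

Using (6), the monotonicity of $b$ and $m/J\le4$, we conclude that

$$
2K\ge\frac mJ\sum_{t<J}b_t\ge ms^2-\frac{4s^2(1+s^2)}{\Delta^2}.\qquad\blacksquare
$$

**Lemma 2 (Reweighting).** *Let $f$ be a Borel $[0,1]$-valued function on a Euclidean space, let $\mathcal A$ be any finite nonempty subset of its ball of radius $r$, and let $\beta\in(0,1/2)$. Define $\Lambda$, $n$ and $\pi_j(a)$ by (3) and (4), with independent standard Gaussian points $h_j$. With probability at least $1-\beta$,*

$$
\Big|\sum_j\pi_j(a)f(h_j)-p_f(a)\Big|\le4\beta\qquad\text{for all }a\in\mathcal A.
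$$

*Moreover, $\Lambda\le\beta\,n_0(r,\beta)$ and $\Lambda\le e^{r^2}/\beta$.*

*Proof.* Put $\tau=-\Phi^{-1}(\beta)>0$. Under $h\sim\mathcal N(a,I)$, the variable $\langle a,h\rangle-|a|^2/2$ has the law of $|a|^2/2+|a|\xi$, with $\xi$ standard normal. It exceeds $\ln\Lambda=r^2/2+r\tau$ with probability at most $\beta$. Thus, for $h\sim\gamma$,

$$
|\mathbb E\,w_a(h)f(h)-p_f(a)|\le\beta,\qquad|\mathbb E\,w_a(h)-1|\le\beta.
$$

Both variables take values in $[0,\Lambda]$ and have second moment at most $\Lambda$. Let $S_a$ and $S'_a$ be their respective empirical means. By Bernstein's inequality, all $2|\mathcal A|$ empirical means are within $\beta$ of their expectations, except with probability at most $4|\mathcal A|e^{-n\beta^2/(3\Lambda)}\le\beta$.

On this event, $|S_a-p_f(a)|\le2\beta$. Since $S_a\le S'_a$, we also have $|S_a/S'_a-S_a|\le|1-S'_a|\le2\beta$. This proves the first claim.

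The first bound on $\Lambda$ is the last inequality of (G4). The second follows from $r\tau\le(r^2+\tau^2)/2$ and $\beta\le e^{-\tau^2/2}$. $\blacksquare$

## C Proofs

### C.1 Proof of Theorem 1

Let $u$ attain $V(r)$. Apply (G2) to $\ell(u+\cdot)$. Under $Z\sim\mathcal N(u/\rho,I)$, the variable $q_\rho(Z)$ has mean $V(r)$ and standard deviation at most $\rho/2$. By Cantelli's inequality, it is at least $V(r)-\rho/2$ with probability at least $1/2$. Now (G3) gives (1).

For (2), put $\eta=\rho^{2/3}$. The claim is trivial if $r=0$, and the event is empty if $\eta>1/4$. Otherwise apply Lemma 1 with

$$
s=\frac r{\sqrt{1-\eta}}\le r(1+\eta),\qquad\Delta=2\eta\sqrt{1+s^2}.
$$

Since $\rho^2=\eta^3$, the exponent in that lemma is

$$
-\frac{s^2}{2\eta^3}+\frac{s^2}{2\eta^2}=-\frac{r^2}{2\rho^2}.
$$

By (G1), $V(s)+\Delta\le V(r)+r\eta/2+2\eta(1+5r/4)\le V(r)+4\bar r\eta$. $\blacksquare$

### C.2 Proof of Corollary 1

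Put $x=\sqrt{2\ln M}$ and $\lambda=\sqrt{2\ln(1/\rho)}$. Note that $\rho(1+\lambda)\le C\rho^{2/3}$.

Apply (2) at radius $\rho(x+\lambda)$, together with (G1) and a union bound. The maximum exceeds $V(r)+C\bar r\rho^{2/3}$ with probability at most $Me^{-(x+\lambda)^2/2}\le\rho$.

For the other direction, suppose first that $x\ge1+\lambda$, and apply (1) at radius $\rho(x-1-\lambda)$. By (G1) and (G4), each sample reaches $V(r)-C\rho^{2/3}$ with probability at least

$$
\tfrac13e^{-(x-\lambda)^2/2}\ge\tfrac13e^{-x^2/2+\lambda^2/2}=\frac1{3M\rho}.
$$

All $M$ samples fail with probability at most $e^{-1/(3\rho)}\le3\rho$.

If instead $x<1+\lambda$, then $V(r)\le p(0)+C\rho^{2/3}$, and (G2) gives $\mathbb E|q_\rho(Z_1)-p(0)|\le\rho/2$. Since all the quantities lie in $[0,1]$, the result follows in both cases. $\blacksquare$

### C.3 Proof of Theorem 2

Put $\eta=k^{-1/8}$, and write $V_G=V_{\ell_G}(r)$. We may assume that $\bar r\eta$ is smaller than a sufficiently small universal constant, since otherwise the claim is trivial. We prove

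$$
\mathbb E\,V_G\ge V(r)-C\bar r\eta,\qquad\mathbb E(V_G-V(r))_+\le C\bar r\eta.\tag{9}
$$

The theorem then follows from the identity $|x|=2x_+-x$.

**An attack in $\mathbb R^d$ gives one in $\mathbb R^k$.** Let $u=se$ attain $V(r)$, with $|e|=1$ and $0\le s\le r$. Put $b=G^\top e\sim\mathcal N(0,I_k)$. With respect to the law of $(G,h)$, where $h\sim\mathcal N(0,I_k)$ is independent of $G$, define probability measures $\nu_1$ and $\nu_2$ by the densities

$$
\exp\Big(s\frac{\langle b,h\rangle}{|b|}-\frac{s^2}2\Big)
\qquad\text{and}\qquad
\exp\Big(s\frac{\langle b,h\rangle}{|h|}-\frac{s^2}2\Big).
$$

Under $\nu_1$, the matrix $G$ keeps its law, and $h=sb/|b|+g$ with $g$ an independent standard Gaussian vector. Hence $\mathbb E_{\nu_1}\ell_G(h)\le\mathbb E\,V_G$. Under $\nu_2$, the vector $Gh/|h|$ has law $\mathcal N(u,I_d)$. Hence $\mathbb E_{\nu_2}\ell_G(h)=V(r)$.

The total variation distance between the two measures is at most

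$$
\mathbb E_{\nu_1}\Big|\ln\frac{d\nu_1}{d\nu_2}\Big|
=s\,\mathbb E_{\nu_1}\Big[\frac{|\langle b,h\rangle|}{|b||h|}\,\big||h|-|b|\big|\Big]
\le s\sqrt{\frac{1+s^2}{k-3}}\,(s+\sqrt2).
$$

The last step is Cauchy–Schwarz. For its first factor we used $\mathbb E[1/\chi^2_{k-1}]=1/(k-3)$. For its second we used $\big||h|-|b|\big|\le s+\big||g|-|b|\big|$ and $\operatorname{Var}|g|\le1$. The bound is at most $C\bar r^3\eta^4\le C\bar r\eta$, which proves the first half of (9).

**An attack in $\mathbb R^k$ cannot do much better.** We apply (2) in dimension $d$ and (1) in dimension $k$. Set

$$
\rho=\eta^{3/2},\qquad\rho_+=(1+4\eta)\rho,\qquad t=r/\rho+1+2\sqrt{\ln(1/\eta)}.
$$

As $\bar r\eta$ is small, $t\le\eta^{-5/2}$ and $\rho t\le r+\eta$. Together with (G4), this gives

$$
t^2\le\eta^2k,\qquad\rho_+t\le r+5\bar r\eta,\qquad e^{-t^2/2}\le3\eta^2\,\Phi(-r/\rho).\tag{10}
$$

Define

$$
c=V(\rho_+t)+4(1+\rho_+t)\rho_+^{2/3}.
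$$

By (G1) and (10), $c\le V(r)+C\bar r\eta$.

Let $q^G(a)=\mathbb E_h\,\ell_G(\rho a+\sqrt{1-\rho^2}\,h)$ for $a\in\mathbb R^k$. Fix $a$ with $0<|a|\le(1+\eta)\sqrt k$. By rotation invariance, the direction of $\rho a+\sqrt{1-\rho^2}\,h$ can be written

$$
\kappa\,\frac a{|a|}+\sqrt{1-\kappa^2}\,\omega,
$$

where $\omega$ is uniform on the unit sphere of $a^\perp$ and independent of the scalar $\kappa$.

Let $h_\parallel$ and $h_\perp$ be the components of $h$ along $a$ and orthogonal to it. By Chebyshev's inequality, with probability at least $1-\eta$ we have $|h_\parallel|\le1/\eta$ and $|h_\perp|\ge(1-\eta)\sqrt k$. On that event,

$$
|\kappa|\le\frac{\rho|a|+|h_\parallel|}{\sqrt{1-\rho^2}\,|h_\perp|}
\le\frac{\rho(1+\eta)+\eta^3}{\sqrt{1-\rho^2}\,(1-\eta)}\le\rho_+.\tag{11}
$$

Put $Z=Ga/|a|\sim\mathcal N(0,I_d)$. Then $q^G(a)=\mathbb E_\kappa U_\kappa$, where

$$
U_\kappa=\mathbb E_\omega\,\ell\big(\kappa Z+\sqrt{1-\kappa^2}\,G\omega\big).
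$$

Fix $\kappa$ with $0<|\kappa|\le\rho_+$; the value $\kappa=0$ has probability zero. For negative $\kappa$, write $q_\kappa(Z)=q_{|\kappa|}(-Z)$.

The variable $U_\kappa$ is the average, over uniformly random orthonormal bases $(\omega_i)$ of $a^\perp$, of

$$
\frac1{k-1}\sum_{i=1}^{k-1}\ell\big(\kappa Z+\sqrt{1-\kappa^2}\,G\omega_i\big).
$$

Given $Z$ and the basis, the summands are independent, lie in $[0,1]$ and have mean $q_\kappa(Z)$. Hoeffding's bound on the moment generating function passes to the average over bases by Jensen's inequality. Therefore

$$
\Pr_G[U_\kappa>q_\kappa(Z)+\eta]\le e^{-2\eta^2(k-1)}\le e^{-t^2/2}.
$$

Next, (2) with parameter $|\kappa|$ and radius $|\kappa|t$ gives $\Pr_G[q_\kappa(Z)>c]\le e^{-t^2/2}$. Thus $\Pr_G[U_\kappa>c+\eta]\le2e^{-t^2/2}$.

By (11),

$$
q^G(a)\le c+2\eta+\Pr_\kappa\big[|\kappa|\le\rho_+,\ U_\kappa>c+\eta\big].
$$

The last term has expectation over $G$ at most $2e^{-t^2/2}$. Markov's inequality yields

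$$
\Pr_G[q^G(a)>c+3\eta]\le2e^{-t^2/2}/\eta.
$$

Now let $a\sim\mathcal N(0,I_k)$ be independent of $G$. By Gaussian concentration, its norm exceeds $(1+\eta)\sqrt k$ with probability at most $e^{-\eta^2k/2}\le e^{-t^2/2}$. By (10),

$$
\Pr_{G,a}[q^G(a)>c+3\eta]\le3e^{-t^2/2}/\eta\le9\eta\,\Phi(-r/\rho).\tag{12}
$$

On the other hand, suppose that $G$ satisfies $V_G>c+4\eta$. Applying (1) to $\ell_G$ gives

$$
\Pr_a[q^G(a)>c+3\eta]\ge\Phi(-r/\rho).
$$

Comparing with (12), we obtain $\Pr_G[V_G>c+4\eta]\le9\eta$. This proves the second half of (9). $\blacksquare$

### C.4 Proof of Theorem 3

By Theorem 2 and the choice of $k$, we have $\mathbb E|V_{\ell_G}(r)-V(r)|\le\beta$.

Rounding coordinates toward zero sends each point of the ball of radius $r$ to a point of $\mathcal A$ at distance at most $\beta$. By (G1), $\max_{a\in\mathcal A}p_{\ell_G}(a)$ is within $\beta$ of $V_{\ell_G}(r)$.

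Given $G$, Lemma 2 shows that $\widehat V$ is within $4\beta$ of this maximum, except with probability $\beta$. The total expected error is at most $7\beta\le\delta$.

To count $\mathcal A$, place a cube of side $\beta/\sqrt k$ around each of its points. These cubes have disjoint interiors and lie in the ball of radius $r+\beta/2$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so

$$
|\mathcal A|\le(5\bar r/\beta)^k,\qquad\ln(4|\mathcal A|/\beta)\le C(\bar r/\delta)^9.\tag{13}
$$

The two bounds on $n$ now follow from the two bounds on $\Lambda$ in Lemma 2. Forming the queries takes $O(dkn)$ operations, and the maximization takes $O(|\mathcal A|kn)$. $\blacksquare$

### C.5 Proof of Proposition 1

Put $\tau=-\Phi^{-1}(8\delta)\ge0$. For a uniformly random unit vector $e$, let $\ell_e$ be the indicator of

$$
\{z:\ \langle e,z\rangle\ge r+\tau,\ |z|\le\sqrt d+d^{1/4}\}.
$$

As $d\to\infty$, we have $V_{\ell_e}(r)\ge p_{\ell_e}(re)\ge8\delta-o(1)$. Moreover, uniformly in $z$,

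$$
\Pr_e[\ell_e(z)=1]\le\Pr\big[(\sqrt d+d^{1/4})e_1\ge r+\tau\big]=\frac1{n_0(r,8\delta)}+o(1).
$$

Suppose the algorithm makes at most $n_0(r,8\delta)/4$ queries, and run it on the zero function. By Markov's inequality, its output is at most $4\delta$ with probability at least $3/4$. With probability at least $3/4-o(1)$, the function $\ell_e$ vanishes at all the queries of this run. In that case the run on $\ell_e$ with the same random seed is identical.

So, with probability at least $1/2-o(1)$, the error on $\ell_e$ is at least $4\delta-o(1)$. For some $e$, the expected error is then at least $2\delta-o(1)$, a contradiction. $\blacksquare$

### C.6 Proof of Theorem 4

For a mixture $\mu$, define

$$
F_i(\mu)=\max_{a\in\mathcal A}\mathbb E_{\theta\sim\mu}L_i(\theta,a),\qquad
\widehat F(\mu)=\frac1N\sum_iF_i(\mu),\qquad
F(\mu)=\mathbb E\,F_1(\mu).
$$

The functions $F_i$ are i.i.d. and take values in $[0,1]$. For fixed $\mu$, the value $F_i(\mu)$ is the output of Algorithm 1 for the loss of $\mu$ at $(x_i,y_i)$. By Theorem 3,

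$$
|F(\mu)-\mathcal R_{adv}(\mu)|\le\delta\qquad\text{for every }\mu.\tag{14}
$$

This is an inequality between deterministic functions of $\mu$, so it also applies to $\widehat\mu$.

*Optimization.* The regret bound for exponential weights [4, Theorem 2.2] gives, for each $i$,

$$
F_i(\widehat\mu)\le\frac1T\sum_t\sum_a\lambda_i^t(a)L_i(\theta_t,a)+\frac{\ln|\mathcal A|}{\delta T}+\frac\delta8.
$$

The last two terms sum to at most $\delta$. Fix $\mu^\circ$ with $\mathcal R_{adv}(\mu^\circ)\le\mathcal V_{rand}+\delta$. At each round, the guarantee of the oracle implies

$$
\frac1N\sum_{i,a}\lambda_i^t(a)L_i(\theta_t,a)
\le\frac1N\sum_{i,a}\lambda_i^t(a)\,\mathbb E_{\theta\sim\mu^\circ}L_i(\theta,a)+\delta
\le\widehat F(\mu^\circ)+\delta.
$$

Hence $\widehat F(\widehat\mu)\le\widehat F(\mu^\circ)+2\delta$.

*Generalization.* Let $\mathcal M_T$ be the set of uniform mixtures of $T$ classifiers, with repetitions allowed. For $\mu\in\mathcal M_T$, the vector $(F_i(\mu))_{i\le N}$ is determined by the losses of its $T$ components on the $Nn$ noisy examples. By Assumption 1, it takes at most $(eNn)^{DT}$ values. Symmetrization and Massart's finite class lemma give

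$$
\mathbb E\sup_{\mu\in\mathcal M_T}\big(F(\mu)-\widehat F(\mu)\big)\le2\sqrt{\frac{2DT\ln(eNn)}N}\le\delta.
$$

Combining these bounds with (14),

$$
\mathbb E\,\mathcal R_{adv}(\widehat\mu)\le\mathbb E\,\widehat F(\widehat\mu)+2\delta\le F(\mu^\circ)+4\delta\le\mathcal V_{rand}+6\delta.
$$

The bounds on $T$, on $N$ and on the running time follow from (13) and from $n\le e^{r^2}\mathrm{poly}(\bar r/\delta)$. $\blacksquare$

### C.7 Proof of Proposition 2

**Upper bound.** We obtain accuracy $3\delta$, which suffices after rescaling $\delta$. Let $u^*$ attain $V(r)$, and define

$$
\Gamma(z)=\sqrt2\,\mathbb E_g\big[g\,\ell\big((z+g)/\sqrt2\big)\big].
$$

Then $|\Gamma(z)|\le1/\sqrt\pi$ and $\nabla p(u)=\mathbb E\,\Gamma(Z+\sqrt2u)$.

Generate a *random direction* $\widehat\Gamma$ as follows. Draw $Z\sim\gamma$, and estimate $\Gamma(Z)$ by an average over $\lceil256d\bar r^2/\delta^2\rceil$ draws of $g$. One draw has second moment at most $2d$. By Markov's inequality, given $Z$,

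$$
|\widehat\Gamma-\Gamma(Z)|\le\frac\delta{8\bar r}\quad\text{with probability at least }\frac12.
$$

Suppose that $|u|\le r$ and $p(u)<p(u^*)-\delta$, and put $v=u^*-u$. Some point $u'$ of the segment $[u,u^*]$ satisfies $\langle\nabla p(u'),v\rangle>\delta$. Since $\langle\Gamma,v\rangle\le2\bar r$, the set $\{z:\langle\Gamma(z),v\rangle\ge\delta/2\}$ has $\mathcal N(\sqrt2u',I)$-measure at least $\delta/(4\bar r)$. By Cauchy–Schwarz, its $\gamma$-measure is at least $e^{-2r^2}\delta^2/(16\bar r^2)$.

Thus, with probability at least $\alpha=e^{-2r^2}\delta^2/(32\bar r^2)$, a random direction satisfies $|\widehat\Gamma|\le1$ and $\langle\widehat\Gamma,v\rangle\ge\delta/4$. Call such a direction *useful for $u$*. If $u^+$ is the projection of $u+\frac\delta4\widehat\Gamma$ onto the ball, a useful direction gives

$$
|u^+-u^*|^2\le|u-u^*|^2-\delta^2/16.\tag{15}
$$

Put $J=\lfloor16r^2/\delta^2\rfloor+1$. Draw $J$ independent batches, each of $B=\lceil\alpha^{-1}\ln(6J)\rceil$ random directions. List all points obtained from $0$ by at most $J$ projected steps, where step $j$ uses a direction from batch $j$. There are at most $(B+1)^J$ of them.

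For the analysis, follow a path that takes a useful direction for as long as its current point is not $\delta$-optimal. The next batch is independent of that point, so it lacks a useful direction with probability at most $1/(6J)$. By (15), $J$ useful steps are impossible. The list therefore contains a $\delta$-optimal point with probability at least $5/6$.

Evaluate all the listed points using Lemma 2 in $\mathbb R^d$, with $\beta=\delta/4$ and a fresh sample, and return the best one. It is $3\delta$-optimal with probability at least $5/6-\beta\ge2/3$. The query and operation counts follow from the values of $J$ and $B$ and from $\Lambda\le e^{r^2}/\beta$.

**Lower bound.** Let $\ell(z)=\mathbf 1_{\langle e,z\rangle\ge0}$, with $e$ uniform on the unit sphere. Then $p(u)=\Phi(\langle e,u\rangle)$, and a $1/10$-optimal attack in the unit ball must satisfy $\langle e,u\rangle\ge1/2$. Any fixed $u$ in this ball does so with probability at most $e^{-d/8}$.

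For a fixed random seed, an algorithm that receives at most $n$ binary answers has at most $2^n$ possible outputs. Success probability $2/3$ therefore requires $2^ne^{-d/8}\ge2/3$. $\blacksquare$

### C.8 Proof of Proposition 3

We use Nesterov's cubic form [19]. Given a graph with $\nu$ vertices, a nonempty edge set $E$ and clique number $\omega$, let

$$
f(x,y)=\sum_{\{i,j\}\in E}y_{ij}x_ix_j,\qquad(x,y)\in\mathbb R^\nu\times\mathbb R^E.
$$

The Motzkin–Straus theorem [18] states that the maximum of $\sum_{\{i,j\}\in E}t_it_j$ on the probability simplex is $(1-1/\omega)/2$. Apply Cauchy–Schwarz in $y$, and use $\max_{|x|^2+|y|^2\le1}|y||x|^2=2/\sqrt{27}$. This gives

$$
\max_{|u|\le1}f(u)=\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)}.
$$

Since $f$ is multilinear, $\mathbb E f(u+g)=f(u)$. For $|u|\le1$, we also have $\mathbb E f(u+g)^2\le8|E|^2\le2\nu^4$.

Let $\ell$ be the function $\frac12+\nu^{-7}f$ clipped to $[0,1]$. Clipping changes its value by at most $(\nu^{-7}|f|-\frac12)_+\le\frac12\nu^{-14}f^2$. Therefore

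$$
\Big|V_\ell(1)-\frac12-\nu^{-7}\sqrt{\tfrac2{27}\big(1-\tfrac1\omega\big)}\Big|\le\nu^{-10}.
$$

The values corresponding to distinct clique numbers differ by $\Omega(\nu^{-9})$. For large $\nu$, an estimate with expected error $\delta=\nu^{-10}$ thus determines $\omega$ with probability at least $2/3$. Since $d\le\nu^2$, a running time of $\mathrm{poly}(d,1/\delta)$ would put the clique problem in $\mathrm{BPP}$. $\blacksquare$
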